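# Binary Search for Fractional Combinatorial Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Binary search for the optimum of a linear fractional combinatorial optimization problem needs only *sign tests*, which compare a trial value with the optimum. Their number, however, grows with the size of the data. We ask how many sign tests an efficient algorithm needs in terms of the number $p$ of objects alone. We give a deterministic strongly polynomial algorithm which finds the exact optimum with $O(p^2\log\log p/\log p)$ sign tests. It uses no convexity and applies to min–max ratio problems as well. Rounding the data in advance cannot replace it, because integers which preserve the order of all ratios may need $2^{\Omega(p)}$ bits.

We then show that the exponent 2 is optimal, assuming the hardness of low-density subset sum or of learning with errors with subexponential modulus. Under either assumption, no polynomial time algorithm which sees the feasible set only through queries at trial values can succeed with $p^{2-\varepsilon}$ sign tests. This remains true if it may also make $p/20$ of the optimization calls on which Newton's method is based.

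## 1 Introduction

An instance of *linear fractional combinatorial optimization* (LFCO) consists of costs $a\in\mathbb R^p$, weights $b\in\mathbb R^p$, and a nonempty system $\mathcal X\subseteq\{0,1\}^p$ of *structures*, each with $bx>0$. Juxtaposition of two vectors denotes their scalar product. The number sought is
$$\delta^*=\max_{x\in\mathcal X}\frac{ax}{bx},$$
the root of the decreasing function
$$h(\delta)=\max_{x\in\mathcal X}\,(a-\delta b)x .$$

Two kinds of query can be made at a trial value $\delta$. A *full call* returns a structure which attains $h(\delta)$, and takes time $T$. A *sign test* returns only the sign of $h(\delta)$, which is the sign of $\delta^*-\delta$, and takes time $T'$.

Radzik [18] distinguishes these two times when he compares methods for LFCO. He proves that Newton's method stops after $O(p^4\log^2p)$ full calls, whatever the data. Wang, Yang and Zhang [20] lowered this to $O(p^2\log p)$, and the look-ahead variant of Dadush, Koh, Natura and Végh [4, Theorem 3.6] makes $O(p\log p)$ full calls. Binary search needs only the cheaper query, but it makes $O(\log(pU))$ of them on integer data bounded by $U$. The search procedures for rationals [17, 21] also depend on $U$. Megiddo's parametric search [15] does not, but it simulates an algorithm for the linear problem and restricts the operations of that algorithm.

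This comparison leaves a question open. *Can sign tests, used as a black box, find $\delta^*$ in strongly polynomial time, and how many are needed?*

We have not seen the question treated, although known tools suggest a polynomial bound. One can simulate the rounding procedure of Frank and Tardos [6] on the unknown vector $a-\delta^*b$ and resolve its comparisons by sign tests. That procedure has up to $p$ rounds and reads on the order of $p^2$ bits in each, so this route leads to a cubic number of tests at best.

In Section 2 we show that $O(p^2\log\log p/\log p)$ sign tests suffice. The algorithm uses only the fact that $\delta^*=az/bz$ for some short integer vector $z$. It therefore also finds any number which is obtained from the data by additions, subtractions and a bounded number of multiplications and divisions. This is the property to which the concluding remarks of [18] attribute the success of Newton's method. In Section 3 we show that one cannot instead make $\log U$ polynomial by rounding $a$ and $b$ independently of $\mathcal X$. Such rounding is possible for linear objectives [6] and for many nonlinear ones [2].

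In Section 4 we allow both kinds of query. We assume that low-density subset sum, or learning with errors with subexponential modulus, is hard. We prove that a polynomial time algorithm which reaches $\mathcal X$ only through these queries then needs more than $p/20$ full calls or more than $p^{2-\varepsilon}$ sign tests. In this model, and under this assumption, the best possible worst-case time spent on queries is therefore
$$\min\{\,pT,\ p^2T'\,\}$$
up to a factor $O(p^{\varepsilon})$, for every $\varepsilon>0$. No mixture of Newton's method and binary search does substantially better than the better of the two.

Our algorithm borrows from lattice methods. Discarding directions which cannot contain a short integer relation goes back to Håstad, Just, Lagarias and Schnorr [9]. Feeding precision into a lattice gradually appears in van Hoeij and Novocin [10]. The closest technique is that of Jiang [12], who minimizes convex functions whose minimizers are rational points of small size. We take from him the determinant potential and the use of Minkowski's theorem on a whole batch of dimension reductions. In our problem the hidden point $\delta^*$ has unbounded size, and the short vector $z$ is never queried.

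Pseudorandomness has been used in learning theory to separate efficient from unrestricted algorithms [5]. The comparison model of [3] is complementary to ours: there the system is known and the costs are hidden.

## 2 Binary Search for Linear Fractional Combinatorial Optimization

Logarithms are binary and $\|\cdot\|$ is the Euclidean norm. We solve a problem in which $\mathcal X$ does not appear.

**(P)** Vectors $a,b\in\mathbb R^p$ and an integer $R\ge1$ are given. A hidden number has the form $\delta^*=az^*/bz^*$, where $z^*\in\mathbb Z^p$, $\|z^*\|\le R$ and $bz^*\neq0$. Find $\delta^*$ using tests which return the sign of $\delta^*-\delta$.

Put $c=a-\delta^*b$, so that $cz^*=0$. Although $c$ is unknown, one test gives the sign of $cw$ for any known vector $w$. Indeed, $cw=aw$ if $bw=0$, and $cw=(bw)(aw/bw-\delta^*)$ otherwise.

The algorithm keeps a rational subspace $W$ which contains $z^*$, and it learns by bisection the direction of the projection of $c$ on $W$. Each new bit confines $z^*$ to a thinner slab. Eventually the short integer vectors in the slab lie in a proper subspace, which becomes the new $W$. The projection of $c$ on this subspace may be arbitrarily smaller than before. In that case we rescale and start a new bisection. This skips the long runs of bits which make ordinary binary search depend on $U$.

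Let $\pi$ be the orthogonal projection on $W$, and let $\Lambda=W\cap\mathbb Z^p$. A vector $g$ defines a Euclidean norm on $W$ by
$$|z|_g=\sqrt{\|z\|^2+(gz)^2}.$$
The determinant of $\Lambda$ in this norm is
$$D(\Lambda,g)=\det(\Lambda)\sqrt{1+\|\pi g\|^2}. \tag{1}$$
The dual lattice $\Lambda^*$ consists of the linear functions $\varphi$ on $W$ which are integral on $\Lambda$. The *length* of $\varphi$ is $\max\{\varphi(z): z\in W,\ |z|_g\le1\}$. Let $\mu(\Lambda,g)$ be the least length of a nonzero element of $\Lambda^*$.

**Lemma 1** If $\Lambda'$ is the intersection of $\Lambda$ with a rational subspace of codimension $s$ in $W$, then
$$D(\Lambda',g)\ \ge\ \left(\frac{\mu(\Lambda,g)}{\sqrt p}\right)^{s}D(\Lambda,g).$$
In particular, $D(\Lambda,g)\le(\sqrt p/\mu(\Lambda,g))^{\dim W}$.

**Proof.** The case $s=0$ is trivial. Otherwise, the elements of $\Lambda^*$ which vanish on $\Lambda'$ form the dual of $\Lambda/\Lambda'$. This lattice has rank $s$ and determinant $D(\Lambda',g)/D(\Lambda,g)$. By Minkowski's theorem it has a nonzero element of length at most $\sqrt s$ times the $s$th root of this determinant. For the second claim take $\Lambda'=\{0\}$, whose determinant is 1. ∎

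Fix a deterministic polynomial time algorithm which, in a rational lattice of rank at most $p$, finds a nonzero vector at most $\gamma$ times longer than the shortest one, where $1\le\gamma\le2^p$. The LLL algorithm [14] gives $\gamma=2^{p/2}$. Block reduction [7], with blocks of logarithmic size solved by the algorithm of [16], gives $\gamma=2^{O(p\log\log p/\log p)}$.

Initially $W=\mathbb R^p$ and $g=0$. The computation is divided into phases.

**Start of a phase.** Since $z^*\in W$, we have $\pi b\ne0$. If $\pi a=\delta\,\pi b$ for some number $\delta$, we return $\delta$.

Otherwise $\pi a$ and $\pi b$ span a plane, and $\pi c\neq0$. We compute an orthogonal basis $u,v$ of this plane with $\|u\|,\|v\|\in[\frac12,1]$. Let $c_0$ denote the present value of $\pi c$. Then
$$c_0=\alpha u+\beta v,\qquad \alpha=\frac{cu}{\|u\|^2},\qquad \beta=\frac{cv}{\|v\|^2}.$$
Using three tests, we negate and exchange $u$ and $v$ so that $\alpha\ge\beta\ge0$. Then $\alpha>0$. We set $g=u$.

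The vectors $c_0,u,v$ stay fixed during the phase, and $g$ is changed by *halving steps*. After $t$ such steps,
$$g=2^tu+jv,\qquad \frac{2^t}{\alpha}\,c_0=g+\theta v, \tag{2}$$
where $j$ is a known integer with $|j|<2^t$, and $\theta\in[-1,1]$ is unknown. A halving step finds the sign of $\alpha\theta=2^t\beta-j\alpha$ with one test. If $\theta\ge0$, it replaces $g$ by $2g+v$, and $\theta$ becomes $2\theta-1$. Otherwise it replaces $g$ by $2g-v$, and $\theta$ becomes $2\theta+1$. Both cases preserve (2).

The start of the phase ends with two halving steps. After them $\|\pi g\|=\|g\|\ge4\|u\|\ge2$.

**Iterations.** While $\|\pi g\|\ge2$, we make one halving step and then one *reduction*. When $\|\pi g\|<2$, we start the next phase.

A reduction finds a nonzero $\varphi\in\Lambda^*$ of length at most $3\gamma\,\mu(\Lambda,g)$. If this length is at least $1/(2R)$, the reduction ends. Otherwise it replaces $W$ by the kernel of $\varphi$, updates $\Lambda$ and $\pi$, and repeats. A reduction makes no tests.

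**Lemma 2** The vector $z^*$ always belongs to $W$, and the number returned is $\delta^*$.

**Proof.** Suppose that $z^*$ has belonged to $W$ so far. Then $c_0z^*=cz^*=0$, and (2) gives $|gz^*|\le|vz^*|\le R$. Hence $|z^*|_g\le\sqrt2R$. If $\varphi\in\Lambda^*$ has length less than $1/(2R)$, then the integer $\varphi(z^*)$ has absolute value less than 1. So $z^*$ stays in $W$.

Finally, $\pi a=\delta\,\pi b$ implies $az^*=\delta\,bz^*$, that is, $\delta=\delta^*$. ∎

Let $M=66\,\gamma R\sqrt p$.

**Lemma 3** At the beginning and at the end of every reduction, $\mu(\Lambda,g)\ge\sqrt p/M$.

**Proof.** At the end of a reduction the stopping rule gives $\mu\ge1/(6\gamma R)$. The same inequality holds initially, when $\mu=1$. It is enough to show that from such a moment to the beginning of the next reduction, the norm of every $z\in W$ grows by a factor of at most 11. Lengths in $\Lambda^*$ then shrink by at most that factor.

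If the phase continues, one halving step is made, and
$$|z|_{2g\pm v}\le|z|_{2g}+\|z\|\le3|z|_g .$$
If a new phase starts, its first reduction uses $g'=8u+jv$ with $|j|\le7$. Then $\|g'\|^2\le113$, so $|z|_{g'}\le11\|z\|\le11|z|_g$. ∎

**Lemma 4** There are at most $2p\log M$ iterations and at most $5p+2p\log M$ tests.

**Proof.** Consider the potential
$$\Phi=\frac{D(\Lambda,g)}{M^{\dim W}} .$$
Initially $\Phi=M^{-p}$. By Lemmas 1 and 3, a complete reduction does not decrease $\Phi$, and $\Phi\le1$ at its end. The start of a phase replaces a vector with $\|\pi g\|<2$ by one with $\|\pi g\|\ge2$, so by (1) it does not decrease $\Phi$ either.

The halving step of an iteration begins with $\rho=\|\pi g\|\ge2$. It produces a vector whose projection has norm at least $2\rho-1\ge\frac32\rho$. Since
$$1+\tfrac94\rho^2\ \ge\ 2(1+\rho^2)\qquad\text{for }\rho\ge2,$$
it multiplies $\Phi$ by at least $\sqrt2$. This bounds the number of iterations.

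Within a phase, $\|\pi g\|$ can decrease only when $W$ shrinks. Hence fewer than $p$ phases make any test. Each of them makes five tests at its start and one in each iteration. ∎

The vector $g$ depends on the data and may have large or irrational coordinates. The next lemma shows that the lattice computations need not see them.

**Lemma 5** The algorithm can be implemented with a number of arithmetic operations and comparisons polynomial in $p$ and $\log R$. On rational input, all numbers have size polynomial in the size of the input.

**Proof.** At the beginning of a reduction, $D(\Lambda,g)\le M^p$ by Lemmas 1 and 3. Passing to the kernel of $\varphi$ multiplies $D$ by the length of a primitive element of $\Lambda^*$ parallel to $\varphi$, and this length is less than 1. So $D\le M^p$ throughout the reduction. As $\det\Lambda\ge1$, equation (1) gives
$$\det\Lambda\le M^p,\qquad\|\pi g\|\le M^p. \tag{3}$$

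We store a basis of $\Lambda$ which is LLL-reduced in the ordinary norm. The norms of its vectors are at least 1, and their product is at most $2^{p^2}\det\Lambda$. Thus the basis and the matrix of $\pi$ have size polynomial in $p$ and $\log R$.

To find $\varphi$, round each coordinate of $\pi g$ to a nearest multiple of $1/p$, obtaining a vector $f$. By (3) this takes $O(p\log M)$ comparisons of known numbers per coordinate. Since $\|f-\pi g\|\le\frac12$, the norms $|\cdot|_f$ and $|\cdot|_g$ agree on $W$ within a factor $\frac32$, and so do the dual norms.

The lattice $\{(z,fz):z\in\Lambda\}$ and its dual have rational bases of size polynomial in $p$ and $\log R$. We apply the approximation algorithm to this dual. The length of the result with respect to $g$ is at most $\frac94\gamma\,\mu(\Lambda,g)$, and its square is computed by inverting a Gram matrix. A basis of the kernel of $\varphi$ in $\Lambda$ is obtained from a Hermite normal form and is then reduced again.

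The vectors $u$ and $v$ are computed afresh in each phase from $a$, $b$ and $\pi$. We make one Gram–Schmidt step, divide each vector by its $\ell_1$-norm, and double it $O(\log p)$ times until its Euclidean norm is at least $\frac12$. All other numbers are obtained by linear algebra from $a,b,u,v$, the lattice data, and the integers $2^t$ and $j$ of (2). These integers have $O(p\log M)$ bits by Lemma 4. Hence sizes do not accumulate from one iteration to the next. ∎

Lemmas 2, 4 and 5 give the main result of this section.

**Theorem 1** *Problem (P) can be solved deterministically with at most $5p+2p\log(66\,\gamma R\sqrt p)$ tests and a number of other operations polynomial in $p$ and $\log R$. On rational input, all numbers have polynomial size.*

For LFCO we take $R=\lceil\sqrt p\,\rceil$. The LLL algorithm then gives $p^2+O(p\log p)$ tests, and block reduction gives the following bound.

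**Theorem 2** *The optimal value of an LFCO problem can be found by a deterministic strongly polynomial algorithm whose only access to $\mathcal X$ consists of $O(p^2\log\log p/\log p)$ sign tests. One full call at $\delta^*$ then returns an optimal structure.*

The convexity of $h$ was not used. Let $\mathcal X_1,\mathcal X_2,\ldots\subseteq\{0,1\}^p$ be any finite collection of nonempty systems whose structures have positive weight, and let
$$\delta^*=\min_i\max_{x\in\mathcal X_i}\frac{ax}{bx}.$$
This number has the form required in (P), and $\delta^*-\delta$ has the sign of $\min_i\max_{x\in\mathcal X_i}(a-\delta b)x$. So $O(p^2\log\log p/\log p)$ evaluations of that sign suffice here too, although the analysis of Newton's method does not apply.

More generally, it is enough that few multiplications and divisions separate $\delta^*$ from the data.

**Theorem 3** *Fix $k$. Suppose that $\delta^*$ is computed from given numbers $q_1,\ldots,q_p$ and the constant 1 by an unknown straight-line program. Suppose that the program has at most $k$ multiplications and divisions, none of them a division by zero, and at most $S$ additions and subtractions, where $S$ is given. Then $\delta^*$ can be found with a number of sign tests and other operations polynomial in $p$ and $S$.*

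**Proof.** Write all values computed so far as $P_i(q)/Q(q)$, where $P_i$ and $Q$ are integer polynomials and $Q(q)\neq0$. Let $d$ bound their degrees, and let $H$ bound the $\ell_1$-norms of their coefficient vectors. Initially $Q=1$ and $d=H=1$.

An addition or subtraction at most doubles $H$. A multiplication uses the new common denominator $Q^2$, and a division by $P_j/Q$ uses $QP_j$. Each of these at most doubles $d$ and squares $H$. At the end, $d\le2^k$ and $\log H\le2^kS$.

Let $m$ list the values at $q$ of all monomials of degree at most $2^k$. Apply Theorem 1 with $a=(m,0)$, $b=(0,m)$ and $R=2^{2^kS+1}$. ∎

## 3 Rounding the costs and the weights

A linear objective can be replaced by one with integer coefficients of polynomial size which orders all 0/1 vectors in the same way [6]. If this could be done for ratios, ordinary binary search on the rounded data would take polynomially many steps. We show that such data need not exist. The proof forces repeated squaring, as Goodman, Pollack and Sturmfels [8] did for order types of point sets.

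Let $b>0$. Call a pair of integer vectors $(a',b')$ with $b'>0$ a *rounding* of $(a,b)$ if, for all nonzero $x,y\in\{0,1\}^p$,
$$\frac{ax}{bx}<\frac{ay}{by}\quad\Longrightarrow\quad\frac{a'x}{b'x}<\frac{a'y}{b'y}.$$
This condition is necessary if, for every system, the optimal structures for $(a',b')$ are to be optimal for $(a,b)$. To see this, take $\mathcal X=\{x,y\}$.

**Theorem 4** *For every $k\ge1$ and $p=2k+5$ there are positive $a,b\in\mathbb Q^p$ such that every rounding of $(a,b)$ has an entry of absolute value greater than $2^{2^{k-1}-1}$.*

**Proof.** Represent an object by the plane vector (weight, cost), and a structure by the sum of its objects. Write $s\prec s'$ if $\det(s,s')>0$. For positive weights this says that $s$ has the smaller ratio.

The objects are $e,f,f_1,f_2,f_3$, and $u_j,v_j$ for $1\le j\le k$. Put $s_0=e+f_1+f_2+f_3$ and $s_j=u_j+v_j$. We require
$$e\prec f,\qquad f\prec f_i,\qquad e+f\prec e+f_i,\qquad s_0\prec f\qquad(1\le i\le3), \tag{4}$$
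$$u_j\prec e,\quad f\prec v_j,\quad s_{j-1}\prec f+u_j,\quad s_{j-1}\prec e+v_j,\quad s_j\prec f\qquad(1\le j\le k). \tag{5}$$

Take any vectors which satisfy (4) and (5), and put
$$t_j=\frac{\det(e,s_j)}{\det(s_j,f)}.$$
A linear map with positive determinant changes neither $\prec$ nor $t_j$, so we may assume that $e=(1,0)$ and $f=(0,1)$. Then $s_j$ is a positive multiple of $(1,t_j)$.

Write $f_i=(-\xi_i,\eta_i)$ and $\sigma=\xi_1+\xi_2+\xi_3$. Conditions (4) give $\xi_i>0$, $\eta_i>1-\xi_i$ and $\sigma<1$. Hence $t_0>(3-\sigma)/(1-\sigma)>3$.

Now suppose that $t=t_{j-1}>3$, and write $u_j=(\alpha,-\beta)$ and $v_j=(-\xi,\eta)$. Conditions (5) read
$$\beta>0,\qquad\xi>0,\qquad t\alpha<1-\beta,\qquad\eta>t(1-\xi),\qquad\alpha>\xi .$$
They imply $0<\alpha-\xi<1/t$ and $\eta-\beta>t-t\alpha-\beta>t-1$. Thus
$$t_j=\frac{\eta-\beta}{\alpha-\xi}>t(t-1),$$
and so $t_j-1>(t_{j-1}-1)^2$. By induction, $t_k>2^{2^k}$.

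If the original vectors are integral with entries in $[-U,U]$, the definition of $t_k$ gives $t_k\le4U^2$. Therefore $U>2^{2^{k-1}-1}$.

It remains to satisfy (4) and (5) with positive rational data, since every rounding then satisfies them too. Take $e=(1,0)$, $f=(0,1)$, $f_i=(-\frac14,1)$ and, successively with $t=t_{j-1}$,
$$u_j=\Big(\frac1{2t},-\frac1{4t}\Big),\qquad v_j=\Big(-\frac1{4t},\,t\Big).$$
Then apply the map $(x,y)\mapsto(x+y,\,2x+3y)$. It has determinant 1 and makes all coordinates positive. ∎

## 4 Binary search combined with Newton's method

In this section an algorithm receives integer vectors $a$ and $b$. It learns about $\mathcal X$ only through sign tests and full calls, at rational values $\delta$ of its choice. It may be randomized, and it runs in time polynomial in the size of $(a,b)$.

The restriction on time is essential, because $p$ sign tests find $\delta^*$ in the sorted list of the at most $2^p$ possible ratios. If P = NP, approximate counting provides approximate medians of this list in polynomial time, and $O(p)$ tests suffice. So a superlinear lower bound needs a hardness assumption.

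We use either of the following two, where $0<\eta<1$. Two distributions indexed by $n$ are *indistinguishable* if, for every randomized polynomial time algorithm, its probabilities of accepting them differ by $n^{-\omega(1)}$.

**SS($\eta$), low-density subset sum.** Let $N=2^{\lceil n^{2-\eta}\rceil}$. For uniform $w\in\mathbb Z_N^n$ and $y\in\{0,1\}^n$, the pair $(w,\ wy\bmod N)$ is indistinguishable from uniform.

**LWE($\eta$), learning with errors.** Let $Q=2^{\lceil n^{1-\eta}\rceil}$. There is an efficiently samplable distribution $\chi$ on the integers in $[-n^2,n^2]$ such that, for uniform $A\in\mathbb Z_Q^{n\times n}$ and independent $s,e\sim\chi^n$, the pair $(A,\ As+e\bmod Q)$ is indistinguishable from uniform.

The first concerns the generator of Impagliazzo and Naor [11], at lengths below the nearly quadratic ones for which the attack of Lagarias and Odlyzko [13] is known to work in polynomial time. The second is Regev's problem [19], in the normal form of [1] and with subexponential modulus. The usual $\chi$ is a truncated discrete Gaussian.

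We first describe a function $h$ for which a full call reveals little more than the trial value already contains. Then we hide its coefficients in the costs.

Let $k$ and $d$ be positive even integers, and let $K=2^{d+1}$. Choose digits $\sigma_1,\ldots,\sigma_k$ independently and uniformly from $\{1,\ldots,2^d\}$. For $0\le i\le k$ define
$$\delta_i=\sum_{j=1}^i\sigma_jK^{-j},\qquad I_i=[\delta_i,\ \delta_i+K^{-i}).$$
The intervals $I_i$ are nested, and
$$0\le\delta_k-\delta_i\le\frac{2^d}{K-1}K^{-i}\le\frac23K^{-i}. \tag{6}$$
Put $B_0=1$, and $B_j=2^{k-j+2}K^k$ for $1\le j\le k$. Our system will consist of structures $x_0,\ldots,x_k$, where $x_j$ has weight $B_j$ and cost $B_j\delta_j$. Thus
$$h(\delta)=\max_{0\le j\le k}B_j(\delta_j-\delta),\qquad\delta^*=\delta_k. \tag{7}$$
A full call returns the maximizer with the least index.

**Lemma 6** If $0\le i<k$ and $\delta\notin I_i$, then every maximizer in (7) has index at most $i+1$.

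**Proof.** Let $\delta<\delta_i$ and $j>i+1$. By (6),
$$\delta_{i+1}-\delta>K^{-(i+1)}>\delta_j-\delta_{i+1}.$$
So $0<\delta_j-\delta<2(\delta_{i+1}-\delta)$. Since $B_j\le B_{i+1}/2$, index $i+1$ is strictly better than $j$.

Let $\delta\ge\delta_i+K^{-i}$. By (6), $\delta-\delta_k\ge K^{-k}/3$ and $\delta_k\le\frac23$. Hence, for every $j\ge1$,
$$\delta\le3K^k(\delta-\delta_k)<B_j(\delta-\delta_j).$$
So index 0 is the only maximizer. ∎

**Theorem 5** *Let $0<\eta<\varepsilon<1$, and assume SS($\eta$) or LWE($\eta$). Then no randomized polynomial time algorithm, in the model of this section, finds $\delta^*$ with probability at least $\frac12$ on all instances with sufficiently large $p$ while making at most $p/20$ full calls and at most $p^{2-\varepsilon}$ sign tests. This holds already for instances with nonnegative weights, integer data of $O(p^2)$ bits per entry, and $|\mathcal X|\le p$.*

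**Proof.** Lemma 7 below provides integers $\ell$ and $N$ with
$$n\le\ell=O(n\log n),\qquad n^{2-\eta}\le\log N\le n^2 .$$
Put $k=2\ell$. The lemma also provides random vectors $w\in\mathbb Z^\ell$ and $y_1,\ldots,y_k\in\{0,1\}^\ell$ such that the *masks* $r_j=wy_j$ lie in $[0,N)$.

Let $d$ be the largest even integer with $k(d+2)+1\le\log N$. Then $d\to\infty$, and $kd\ge\frac12n^{2-\eta}$ for large $n$. Every $B_j\delta_j$ is an integer in $[0,N)$. Put $t_0=0$ and
$$t_j=(B_j\delta_j-r_j)\bmod N\qquad(1\le j\le k). \tag{8}$$

The instance has $p=\ell+k+2$ objects:

* $\ell$ objects of weight 0 whose costs are the coordinates of $w$;
* one object of weight 0 and cost $-N$;
* for each $0\le j\le k$, an object $o_j$ of weight $B_j$ and cost $t_j$.

Structure $x_0$ consists of $o_0$ alone. For $j\ge1$, structure $x_j$ consists of $o_j$, the objects selected by $y_j$, and, if $t_j+r_j\ge N$, the object of cost $-N$. Its weight is $B_j$ and its cost is $B_j\delta_j$, as required in (7).

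Suppose that an algorithm as in the statement exists. For large $n$ it makes at most $p/20\le k/8$ full calls. Since $\eta<\varepsilon$, it makes at most $kd/16$ sign tests. Regard its output as one more query.

Let $\tau_i$ be the position of the first query which lies in $I_i$. If the output is correct, then $\tau_0\le\tau_1\le\cdots\le\tau_k$ all exist. For $i\in\{0,2,\ldots,k-2\}$, let *stage $i$* consist of the queries in positions $\tau_i,\ldots,\tau_{i+2}-1$. A stage may be empty. Call it *cheap* if it contains no full call and at most $d/2$ sign tests.

The $k/2$ stages are disjoint. At most $k/8$ of them contain a full call, and at most $k/8$ contain more than $d/2$ sign tests. So in a correct run at least half of the stages are cheap. For a uniformly chosen stage $i$,
$$\Pr[\,\tau_{i+2}\text{ exists and stage }i\text{ is cheap}\,]\ge\tfrac14. \tag{9}$$

We use (9) to distinguish masks from random numbers. The distinguisher receives
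$$(i,\ w,\ y_1,\ldots,y_{i+1},\ r_1,\ldots,r_k). \tag{10}$$
It chooses the digits $\sigma_j$ itself, computes $a$ and $b$ using (8), and builds $x_0,\ldots,x_{i+1}$. Then it runs the algorithm as follows.

1. As long as no query has fallen in $I_i$, it answers according to the system $\{x_0,\ldots,x_{i+1}\}$.
2. Starting with the first query in $I_i$, it treats each query $\delta$ by the first applicable rule:
   * if $\delta\in I_{i+2}$, it accepts;
   * if the query is a full call, or $d/2$ queries have already been answered in this part, it rejects;
   * otherwise it answers with the sign of $\delta_k-\delta$, which is nonzero because $\delta_k\in I_{i+2}$.

It also rejects if the algorithm halts without causing acceptance, or exceeds its time bound.

Suppose first that $r_j=wy_j$ for all $j$. By Lemma 6 all answers are those of the true instance. So by (9) the distinguisher accepts with probability at least $\frac14$.

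Suppose now that $r_{i+2},\ldots,r_k$ are replaced by independent uniform elements of $\{0,\ldots,N-1\}$. Then $t_{i+2},\ldots,t_k$ are uniform and independent of the digits. Fix $i$, $w$, $y_1,\ldots,y_{i+1}$, $\sigma_1,\ldots,\sigma_{i+1}$, all $t_j$, and the coins of the algorithm. Under this conditioning $\sigma_{i+2}$ is still uniform, and part 1 of the run is determined.

The possible queries in part 2 are nodes of a fixed binary tree of depth $d/2$, so there are fewer than $2^{d/2+1}$ of them. Each lies in $I_{i+2}$ for at most one of the $2^d$ values of $\sigma_{i+2}$. The distinguisher therefore accepts with probability at most $2^{1-d/2}=o(1)$. This contradicts Lemma 7. ∎

**Lemma 7** Assume SS($\eta$) or LWE($\eta$). There are integers $\ell$ and $N$ with $n\le\ell=O(n\log n)$ and $n^{2-\eta}\le\log N\le n^2$, and random vectors $w\in\mathbb Z^\ell$ and $y_1,\ldots,y_k\in\{0,1\}^\ell$, where $k=2\ell$, such that

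1. the coordinates of $w$ have $O(n^2)$ bits, and $r_j=wy_j\in[0,N)$ for all $j$;
2. for uniform $i\in\{0,2,\ldots,k-2\}$, the tuple (10) is indistinguishable from the tuple in which $r_{i+2},\ldots,r_k$ are replaced by independent uniform elements of $\{0,\ldots,N-1\}$.

**Proof.** Under SS($\eta$), represent the coordinates of $w$ in $[0,N)$, and append the $\lceil\log n\rceil$ numbers $-N,-2N,-4N,\ldots$ to $w$. Append the binary digits of $\lfloor wy/N\rfloor$ to $y$. The scalar product of the extended vectors is the original $wy\bmod N$.

Under LWE($\eta$), let $N=Q^n$ and represent the entries of $A$ in $[0,Q)$. Write the residue vector as $As+e-Q\kappa\in[0,Q)^n$, where $\kappa$ is integral with entries of absolute value $O(n^3)$. Read this vector as the base $Q$ expansion of an integer $r\in[0,N)$. Then $r$ is a linear form in $(s,e,\kappa)$ whose integer coefficients are computed from $A$. Write each of these $3n$ variables in two's complement with $O(\log n)$ bits. This gives $r=wy$, where $y$ is the vector of all the bits and $w$ depends only on $A$.

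In both cases, draw the public part ($w$ or $A$) once, and draw $y_1,\ldots,y_k$ independently given that part. Property 1 holds by construction.

For property 2, replace the masks $r_j$ with $j\ge i+2$ by uniform numbers one at a time. Anyone who knows the public part can sample the vectors $y_j$. So a challenge for the assumption can be placed at one position, and all other entries of the tuple can be simulated. If the position is chosen uniformly from $\{1,\ldots,k\}$, and the challenge is ignored when the position is at most $i+1$, an advantage $\Delta$ between the two tuples becomes an advantage $\Delta/k$ against the assumption. ∎

## 5 Concluding Remarks

Strong polynomiality for LFCO requires neither the convexity of $h$ nor the structures which Newton's method receives from its calls. The arithmetic form of $\delta^*$ is enough. The structures do reduce the number of queries, from nearly quadratic to $O(p\log p)$. If SS($\eta$) or LWE($\eta$) holds for arbitrarily small $\eta$, then Theorem 5 shows that a linear number of full calls is needed before the exponent 2 can be lowered at all.

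Our algorithm spends a polynomial but considerable time on lattice reduction. It is therefore of interest when sign tests are much cheaper than full calls, or when $h$ is not convex. It does not improve the running time for the maximum mean-weight cut problem of [18], where one maximum flow computation answers either kind of query.

The lower bound concerns queries with cost vectors of the form $a-\delta b$. We do not know how many sign tests are needed if the sign of $\max_{x\in\mathcal X}wx$ may be requested for every vector $w$. We also do not know whether Theorem 3 extends to thresholds which contain products of many input numbers, as those of generalized flow problems do.
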